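\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Trim}{\mathrm{Trim}}
\newcommand{\ecl}{\epsilon_{\mathrm{class}}}
\newcommand{\ereg}{\epsilon_{\mathrm{regret}}}
\newcommand{\pibar}{\overline{\pi}}
\newcommand{\agg}{\textsc{AggreVaTe}\xspace}
\newcommand{\tagg}{\textsc{Trimmed AggreVaTe}\xspace}
\newcommand{\DAGGER}{\textsc{DAgger}\xspace}

\title{Horizon-Free Imitation Learning\\via Trimmed No-Regret Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \agg theorem of Ross and Bagnell bounds a learner's excess cost over an expert by an approximation error plus the horizon $T$ times an online regret. We show that this factor of $T$ can be removed, for any expert and any policy class, by subtracting a small constant from each action probability before acting. Suppose the expert supplies its cost-to-go, there are $|A|$ actions, total cost is at most $R$, and one action can raise the cost-to-go by at most $\mu$. After $N$ trajectories with a finite class $\Pi$, the excess cost is at most $1+\gamma$ times the approximation error plus $O(\min\{|A|R,T\mu\}\log|\Pi|/(\gamma N))$, for any $\gamma\in(0,1]$. The known reduction gives $T\mu$ in place of the minimum. A matching lower bound shows that the new rate is optimal up to a constant. We also determine the optimal rate when cost-to-go must be estimated by rollouts, and find that a full factor of $T$ is then unavoidable.
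\end{abstract}

\section{Introduction}

A learner is often unable to copy its teacher and yet able to do the task just as well. A small model may solve a problem by a different method than a large one, and a robot may take a different route than its demonstrator. Interactive methods that use the expert's cost-to-go, such as SEARN \cite{Daume09} and \agg \cite{RB14}, suit this situation. \DAGGER \cite{Ross11} penalizes every disagreement with the expert, whereas they penalize only the harmful ones. Ross and Bagnell \cite{RB14} proved that the excess cost of \agg is at most an approximation error plus $T$ times the average regret of an online learner, where $T$ is the horizon. Later work on this reduction gave gradient-based versions \cite{Sun17}, conditions for the last iterate to converge \cite{CB18}, and oracle-efficient algorithms \cite{LZ22,LZ24}. The factor of $T$ remains in these analyses.

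Guarantees without this factor are known when the goal is to reproduce the expert's trajectories. If the class contains the expert, they hold for behavior cloning \cite{FBM24} and for interactive learners \cite{LZ25,LGK26}, even under some forms of label noise \cite{SLHB26,LGK26}. If it does not, one can compete with the policy whose trajectories are closest to the expert's in Hellinger distance \cite{Rohatgi25,LWZ26}. These results say nothing when every policy in the class behaves very differently from the expert, although the approximation error of \agg may then be zero. Viano et al.\ \cite{Viano26} do cover that case, using action labels alone. They assume that the expert's cost-to-go lies in a known class, and their bounds are polynomial in $T$.

To see where the horizon enters, take the cliff-side road of \cite{RB14} and a class of $T+1$ drivers. One is always safe. On each trip one of the other $T$, chosen at random, steers toward the cliff at every step, and the rest drive safely. A learner that samples each action from a weighted vote listens to the bad driver with probability about $1/T$ per step, so it crashes with constant probability. Each crash discredits just one driver, and learning takes order $T$ trips. The remedy is to ignore actions with very little support. A crash then discredits a sizable share of the class.

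We call the resulting method \tagg. With any online learner, it multiplies the regret by a quantity that does not involve $T$ (Theorem~\ref{thm:red}). With a particular multiplicative update, it attains the rate stated in the abstract (Theorem~\ref{thm:main}, our main result). For example, take two actions, total cost at most $1$, and zero approximation error. The number of trajectories needed for excess cost $\varepsilon$ falls from $O(T\log|\Pi|/\varepsilon)$ to $O(\log|\Pi|/\varepsilon)$.

We then show that no algorithm does better in the worst case (Theorem~\ref{thm:lb1}). In particular, the number of actions must appear even though the expert reports the cost-to-go of all of them. When cost-to-go is estimated by rollouts, the number of iterations can still be made independent of $T$ (Theorem~\ref{thm:roll}), but the number of rollouts must grow as $T^2$ (Theorem~\ref{thm:lb2}). The lower bound of Sun et al.\ \cite{Sun17} for noisy cost-to-go treats only $T=1$.

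\section{Horizon-Free Imitation Learning with Cost-To-Go}

\subsection{Preliminaries}

We work in a Markov decision process (MDP) with horizon $T$, countably many states, and a finite action set $A$ with $|A|\ge2$. The time step is part of the state. Costs lie in $[0,1]$, and the costs along any path sum to at most a known number $R\le T$. This adds no assumption to the setting of \cite{RB14}, since $R=T$ is always valid. For a task scored by success or failure, $R=1$.

Policies may be stochastic, and we write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. The expected total cost of $\pi$ is $J(\pi)$. The expert $\pi^*$ need not be optimal and need not belong to the class $\Pi$. Its cost-to-go is $Q^*(s,a)\le Q_{\max}$. Define the \emph{gap} of an action, and the total gap of a policy $\pi$ along a trajectory $\tau$ with states $s_1,\dots,s_T$, by
\[
g(s,a)=Q^*(s,a)-\min_{a'}Q^*(s,a'),\qquad G_\tau(\pi)=\sum_{t=1}^T g(s_t,\pi).
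\]
Let $\mu$ be a known bound on the gaps, with $0<\mu\le Q_{\max}\le R$, and set
\[
\kappa=\min\{|A|R,\;T\mu\}.
\]
The approximation error of $\Pi$ on the trajectories of a policy $\pi'$, and its version capped at $B>0$, are
\[
\Lambda(\pi')=\inf_{\pi\in\Pi}\E_{\tau\sim\pi'}[G_\tau(\pi)],\qquad
\Lambda_B(\pi')=\inf_{\pi\in\Pi}\E_{\tau\sim\pi'}[\min\{G_\tau(\pi),B\}].
\]
If an algorithm executes $\hat\pi_1,\dots,\hat\pi_N$, then $\pibar$ is the policy that picks one of these uniformly and follows it for a whole trajectory. The quantity $\ecl$ of \cite{RB14}, with no expert mixing, satisfies
\[
T\ecl=\Lambda(\pibar)\ge\Lambda_B(\pibar).
\]
As in that paper, it is measured on the states that the algorithm itself visits. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $x_+=\max\{x,0\}$.

\subsection{Algorithm: \tagg}

For a policy $p$ and a level $0\le\lambda<1/|A|$, define
\[
\Trim_\lambda(p)(a|s)=\frac{(p(a|s)-\lambda)_+}{\sum_{a'}(p(a'|s)-\lambda)_+}.
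\]
Algorithm~\ref{alg} executes the trimmed version of whatever policy the online learner proposes. Trimming leaves deterministic policies unchanged. It needs no expert feedback, so it is also available at test time.

\begin{algorithm}[h]
\begin{algorithmic}
\FOR{$i=1$ \textbf{to} $N$}
\STATE Receive a proposal $p_i$ from the online learner.
\STATE Execute $\hat\pi_i=\Trim_\lambda(p_i)$ and collect cost-to-go information at the states it visits.
\STATE Update the online learner by one of the rules of Section~\ref{sec:train}.
\ENDFOR
\STATE \textbf{Return} the mixture $\pibar$. (The best $\hat\pi_i$ is at least as good.)
\end{algorithmic}
\caption{\tagg}\label{alg}
\end{algorithm}

\subsection{Training the Proposals}\label{sec:train}

Each rule has a parameter $\gamma>0$, the relative slack allowed on the approximation error.

\paragraph{Any online learner.} For $\gamma\le1$, set $B=|A|R/\gamma$ and $\lambda=\gamma/((1+\gamma)|A|)$. Let
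\[
u_i(s)=\max\{g(s,a):p_i(a|s)>\lambda\},\qquad \tilde g_i(s,a)=\min\{g(s,a),u_i(s)\}.
\]
Thus $u_i(s)$ is the largest gap that $\hat\pi_i$ risks in state $s$. The online learner receives the loss
\begin{equation}\label{eq:loss}
\ell_i(\pi)=\E_{\tau\sim\hat\pi_i}\Big[\frac1B\sum_{t=1}^T\omega_t\,\tilde g_i(s_t,\pi)\Big],\qquad
\omega_t=\prod_{k<t}\Big(1-\frac{u_i(s_k)}{B}\Big).
\end{equation}
This is a weighted cost-sensitive classification loss. On every trajectory,
\begin{equation}\label{eq:tele}
\frac1B\sum_{t=1}^T\omega_t\,u_i(s_t)=1-\omega_{T+1}\le1,
\end{equation}
so the loss lies in $[0,1]$ however long the horizon is.

\paragraph{A weighted vote.} For finite $\Pi$, start with uniform weights $w_1$ and propose the vote $p_i(a|s)=\sum_\pi w_i(\pi)\pi(a|s)$. Given a scale $B>0$, use
\begin{equation}\label{eq:lambda}
\lambda=\frac{2R}{B+2(|A|+1)R}\quad\text{if }|A|R\le T\mu,\qquad \lambda=0\quad\text{otherwise}.
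\end{equation}
When the expert supplies $Q^*(s,\cdot)$ at visited states, draw one trajectory $\tau_i$ from $\hat\pi_i$ and set
\begin{equation}\label{eq:upd}
w_{i+1}(\pi)\propto\frac{w_i(\pi)}{1+\min\{G_{\tau_i}(\pi)/B,\,1\}}.
\end{equation}

\paragraph{A weighted vote trained on rollouts.} Keep the vote and the level \eqref{eq:lambda}, but collect $m$ independent examples per iteration as in \cite{RB14}. For example $j$, follow $\hat\pi_i$ to a uniformly random time, reaching a state $s_{ij}$. Take a uniformly random action $a_{ij}$, let the expert finish, and record the cost $\hat Q_{ij}$ incurred from that action onward. Then set
\begin{equation}\label{eq:updroll}
w_{i+1}(\pi)\propto w_i(\pi)\prod_{j=1}^m\Big(1+\frac{X_{ij}(\pi)}{Bm}\Big)^{-1},\qquad
X_{ij}(\pi)=T|A|\,\hat Q_{ij}\,\pi(a_{ij}|s_{ij}).
\end{equation}

\subsection{Analysis}

We first recall the guarantee to be improved. Subtract $\min_aQ^*(s,a)$ from the losses of \agg and divide by $\mu$, so that they lie in $[0,1]$. If $\ereg$ is the average regret on these losses, Theorem~2.1 of \cite{RB14} reads
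\begin{equation}\label{eq:old}
J(\pibar)-J(\pi^*)\le T\ecl+T\mu\,\ereg .
\end{equation}
(There is a further nonnegative term if the expert is mixed in.) For finite $\Pi$ and $\gamma\le1$, the small-loss bound for exponential weights \cite{CBL06} turns this into
\begin{equation}\label{eq:oldfinite}
J(\pibar)-J(\pi^*)\le(1+\gamma)\,T\ecl+O\Big(\frac{T\mu\log|\Pi|}{\gamma N}\Big).
\end{equation}
We know of no earlier bound in terms of $\ecl$, for general classes, with a better dependence on the horizon.

Like \eqref{eq:old}, our first result allows any class and any online learner, and is stated for infinite samples. Now let $\ereg=\frac1N\big[\sum_i\ell_i(p_i)-\inf_{\pi\in\Pi}\sum_i\ell_i(\pi)\big]$ be the average regret on the losses \eqref{eq:loss}.

\begin{theorem}\label{thm:red}
For $\gamma\in(0,1]$, $N$ iterations of \tagg with the losses \eqref{eq:loss} give
\[
J(\pibar)-J(\pi^*)\le(1+\gamma)\Big[T\ecl+\frac{|A|R}{\gamma}\,\ereg\Big].
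\]
The bound also holds with $\Lambda_B(\pibar)$ in place of $T\ecl$.
\end{theorem}

All proofs are in the Appendix. The weighted vote gives a sharper dependence on $\gamma$ and needs only one trajectory per iteration. For $\delta\in(0,1)$ write $d=\log(2|\Pi|/\delta)$.

\begin{theorem}\label{thm:main}
Let $\gamma>0$ and $B=3\kappa/\gamma$. After $N$ trajectories with the update \eqref{eq:upd}, with probability at least $1-\delta$,
\[
J(\pibar)-J(\pi^*)\le(1+\gamma)\Big[T\ecl+\frac{6\min\{|A|R,\,T\mu\}\,d}{\gamma N}\Big].
\]
In particular, the choice $\gamma=\sqrt{6\kappa d/(RN)}$ gives
\[
J(\pibar)-J(\pi^*)\le T\ecl+5\sqrt{\frac{\kappa Rd}{N}}\le T\ecl+5R\sqrt{\frac{|A|\,d}{N}}.
\]
Both bounds also hold with $\Lambda_B(\pibar)$ in place of $T\ecl$.
\end{theorem}

Up to a constant, this is never worse than \eqref{eq:oldfinite}, and the estimation term is smaller by a factor of up to $T/|A|$. When nothing is known beyond costs in $[0,1]$, so that $R=\mu=T$, its dependence on the horizon drops from $T^2$ to $|A|T$.

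The cap also takes the horizon out of the approximation term. Suppose some policy in $\Pi$ has a positive gap on only a fraction $q$ of the learner's trajectories. Then $\Lambda_B(\pibar)\le3q|A|R/\gamma$, while the corresponding bound on $T\ecl$ is $qT\mu$.

With rollouts, the horizon enters only through the sampling noise.

\begin{theorem}\label{thm:roll}
Let $\gamma>0$, $v=T^2|A|RQ_{\max}$ and $B=\max\{3\kappa/\gamma,\sqrt{vN/(2md)}\}$. After $N$ iterations of the update \eqref{eq:updroll} with $m$ rollouts each, with probability at least $1-\delta$,
\[
J(\pibar)-J(\pi^*)\le(1+\gamma)\Big[T\ecl+\frac{6\kappa d}{\gamma N}+3T\sqrt{\frac{|A|RQ_{\max}\,d}{Nm}}\Big].
\]
\end{theorem}

The last term decays as $(Nm)^{-1/2}$, against $(Nm)^{-1/4}$ in the regression bound of \cite[Theorem~2.2]{RB14}. That exponent is to be expected from importance-weighted bandit methods \cite{Auer02}. What is new is the middle term, and the proof in Section~\ref{sec:lb} that the last term is necessary.

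\subsection{Discussion}

\paragraph{Why trimming works:} Consider one state, and call a policy discredited if the rest of the trajectory will count heavily against it. If a share $\lambda$ of the weight is discredited, the learner makes enough progress to pay for the largest possible loss $R$. If a smaller share is discredited, each action $a$ still has undiscredited support of at least $p(a|s)-\lambda$. The progress made against those supporters pays for the gap of $a$, provided $a$ is played with about that probability. Lemma~\ref{lem:vote} turns this into a backward induction.

\paragraph{Comparison to \DAGGER:} The proofs of Theorems~\ref{thm:red} and~\ref{thm:main} use only that $0\le g\le\mu$ and $g(s,a)\ge Q^*(s,a)-Q^*(s,\pi^*)$. For a deterministic expert they therefore also hold with $g(s,a)=\mu\one\{a\ne\pi^*(s)\}$. This version needs only action labels, and its approximation error counts disagreements.

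\paragraph{Comparison to earlier techniques:} Discarding small probabilities is an established way to obtain small-loss bounds for bandits \cite{Allenberg06,ABL18}, where it controls importance weights. Here it controls the accumulation of errors over time. Stopping or capping a sum of local losses along a trajectory appears in \cite{FBM24,LWZ26,LGK26}. In particular, Lee et al.\ \cite{LGK26} use a random stopping threshold and a potential of the form $1-e^{-G}$, which are close to our weights $\omega_t$ and to the potential in Lemma~\ref{lem:vote}. The arguments of \cite{LZ25,LWZ26,LGK26} rely on the fact that two policies close to the expert visit the same states. This fails for gaps, because two policies with zero gap may never meet. Updates of the form $\log(1+x)$ follow Catoni \cite{Catoni12}.

\section{Lower Bounds via Hidden State}\label{sec:lb}

We now allow the learner to be any algorithm. It knows $\Pi$ and all the parameters. It runs trajectories from the initial distribution and may choose each action using everything it has seen. It observes costs and may ask for the expert's action at every visited state. We call this \emph{rollout feedback}, since it includes handing control to the expert. Under \emph{exact feedback}, it also sees $Q^*(s,\cdot)$ before acting in each state $s$. In both cases it returns a policy $\hat\pi$, possibly randomized and history-dependent, that must act without the expert.

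The first construction has at most one hazardous action at a time. The hazard occasionally moves to the action just taken, at exactly the rate that cancels what the learner infers from having survived. Repeating an action is therefore no safer than trying a new one. Yet the hazard moves so rarely that a trajectory reveals little about most of the class.

In the second construction, the expected cost grows linearly with the time of the learner's last mistake. A poor policy loses a little at each of many steps, but a rollout carries information only about its last few actions.

In both constructions we conceal part of the state by renaming the states at random, a device familiar from lower bounds with rich observations (see e.g.\ \cite{Jia23}). The resulting MDPs are finite and fully observed.

\subsection{Analysis}

\begin{theorem}\label{thm:lb1}
Let $T,|A|\ge2$, $0<\mu\le R\le T$, $M\ge(T|A|)^{20}$, $\gamma\in(0,1]$ and $N\ge|A|\log M/\gamma^2$. There is a class $\Pi$ of $M$ deterministic policies with the following property. For every algorithm that uses $N$ trajectories with exact feedback, there are an MDP obeying the bounds $R$ and $\mu$ and a deterministic optimal expert such that
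\[
\E\big[J(\hat\pi)-J(\pi^*)-(1+\gamma)\Lambda(\hat\pi)\big]\ge10^{-6}\,\frac{\min\{|A|R,\,T\mu\}\log M}{\gamma N}.
\]
If $\gamma\ge1/16$, the MDP has $\Lambda(\pi')=0$ for every policy $\pi'$.
\end{theorem}

For $\hat\pi=\pibar$ we have $\Lambda(\hat\pi)=T\ecl$. Integrating the tail bound of Theorem~\ref{thm:main} gives an upper bound of the same order on the same expectation. That theorem is thus optimal in $T$, $|A|$, $R$, $\mu$, $\log|\Pi|$, $\gamma$ and $N$ simultaneously, over the stated range. Taking $\gamma=\sqrt{|A|\log M/N}$ shows that its term $R\sqrt{|A|d/N}$ is also optimal when $|A|R\le T\mu$. The condition on $M$ asks only that $\log|\Pi|\ge20\log(T|A|)$.

\begin{theorem}\label{thm:lb2}
Let $T\ge2$, $|A|\ge4$, $0<R\le T$, $M\ge(T|A|)^{20}$ and $n\ge1$. There is a class $\Pi$ of $M$ deterministic policies with the following property. For every algorithm that uses $n$ trajectories with rollout feedback, there are an MDP with total cost at most $R$ and a deterministic optimal expert such that $\Lambda(\pi')=0$ for every $\pi'$, and
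\[
\E\big[J(\hat\pi)-J(\pi^*)\big]\ge\frac{R}{2000}\min\Big\{1,\;T\sqrt{\frac{|A|\log M}{n}}\Big\}.
\]
\end{theorem}

This matches Theorem~\ref{thm:roll} with $m=1$, $\gamma=1$ and $Q_{\max}=R$. To compare the two kinds of feedback, take $R=\mu=1$, zero approximation error, and a small target $\varepsilon$ for the excess cost. In the range covered by both theorems, the optimal number of trajectories is
\[
\Theta\Big(\frac{\min\{|A|,T\}\log|\Pi|}{\varepsilon}\Big)\ \text{with exact feedback},\qquad
\Theta\Big(\frac{T^2|A|\log|\Pi|}{\varepsilon^2}\Big)\ \text{with rollouts}.
\]

\section{Discussion and Future Work}

\paragraph{Contribution.} Horizon-free imitation does not require a class that can reproduce the expert. It holds under the cost-sensitive approximation error of \cite{RB14}, after a small change to how proposals are executed and scored. The two sources of cost-to-go allowed in that paper, the expert's own report and a rollout, differ sharply in their dependence on the horizon.

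\paragraph{Limitations.} The savings are in trajectories and iterations. The expert still annotates every state of a trajectory in Theorem~\ref{thm:main}, so we claim no saving in annotated states. There is no gain when $|A|R\ge T\mu$, and Theorem~\ref{thm:lb1} shows that none is possible there. The executed policies generally lie outside $\Pi$, and the weighted vote takes time linear in $|\Pi|$. Like \eqref{eq:old}, our bounds use nonnegative gaps and so do not quantify improvement over a suboptimal expert. Nor do they compare the learner with $\min_{\pi\in\Pi}J(\pi)$, which in general takes order $|\Pi|$ samples even with an expert \cite{Jia23}.

\paragraph{Future Work.} It is open whether the rate of Theorem~\ref{thm:main} can be reached with a classification oracle, for instance under the assumptions of \cite{LZ22,LZ24}. It would also be useful to find structure in large action spaces that lets a smaller quantity replace $|A|$.

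\newpage
\section*{Appendix: Proofs and Detailed Bounds}

We first collect the lemmas behind the upper bounds, and then prove the five theorems in order.

\section*{Lemmas}

Let $\hat\pi=\Trim_\lambda(p)$. The denominator in the definition of $\Trim_\lambda$ is at least $1-|A|\lambda$, so
\begin{equation}\label{eq:trim}
(p(a|s)-\lambda)_+\ge(1-|A|\lambda)\,\hat\pi(a|s).
\end{equation}
Let $V^{\hat\pi}$ and $V^*$ be the value functions of $\hat\pi$ and of the expert. Put $D=V^{\hat\pi}-V^*$, with $D=0$ after time $T$. Then $J(\hat\pi)-J(\pi^*)=\E D(s_1)$. Below, $s'$ is the random successor of $s$ under $\hat\pi$. The first lemma is the one-step form of the performance difference lemma \cite{KL02}.

\begin{lemma}\label{lem:pd}
For every state $s$, we have $D(s)\le R$ and $D(s)\le g(s,\hat\pi)+\E D(s')$.
\end{lemma}
\begin{proof}
The first claim holds because $V^{\hat\pi}\le R$ and $V^*\ge0$. The Bellman equations give $D(s)=Q^*(s,\hat\pi)-V^*(s)+\E D(s')$, and $V^*(s)\ge\min_aQ^*(s,a)$.
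\end{proof}

The next lemma is the central step. It bounds the excess cost of a trimmed vote by an average of losses that each lie in $[0,1]$.

\begin{lemma}\label{lem:vote}
Let $w$ be a distribution on a finite class $\Pi$, with vote $p=\sum_\pi w(\pi)\pi$. Let $b>0$, $C=b+(|A|+1)R$, $\lambda=R/C$ and $\hat\pi=\Trim_\lambda(p)$. Then
\[
J(\hat\pi)-J(\pi^*)\le C\sum_\pi w(\pi)\,\E_{\tau\sim\hat\pi}\big[1-e^{-G_\tau(\pi)/b}\big].
\]
\end{lemma}
\begin{proof}
For a state $s$ at time $t$, let
\[
\phi_\pi(s)=\E_{\hat\pi}\Big[1-\exp\Big(-\frac1b\sum_{k=t}^Tg(s_k,\pi)\Big)\;\Big|\;s_t=s\Big].
\]
We show by backward induction that $D(s)\le C\sum_\pi w(\pi)\phi_\pi(s)$. Both sides vanish after time $T$.

Fix $s$. Put $\psi_\pi=\E\phi_\pi(s')\in[0,1]$ and $\Psi=\sum_\pi w(\pi)\psi_\pi$. The induction hypothesis and $D\le R$ give
\begin{equation}\label{eq:ind}
\E D(s')\le\min\{C\Psi,R\}=C\min\{\Psi,\lambda\}.
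\end{equation}
With $c_\pi=1-e^{-g(s,\pi)/b}$, we have
\[
\phi_\pi(s)=\psi_\pi+(1-\psi_\pi)c_\pi .
\]
The right side is nondecreasing in $\psi_\pi$. We may therefore bound it below by replacing $\psi_\pi$ with $\psi'_\pi=\psi_\pi\min\{1,\lambda/\Psi\}$, where $\lambda/0=\infty$. Note that $\sum_\pi w(\pi)\psi'_\pi=\min\{\Psi,\lambda\}$. Also $c_\pi\ge g(s,\pi)/(b+R)$, because $1-e^{-x}\ge x/(1+x)$ and $g\le R$. Hence
\[
\sum_\pi w(\pi)\phi_\pi(s)\ge\min\{\Psi,\lambda\}+\frac1{b+R}\sum_ag(s,a)\sum_\pi w(\pi)\pi(a|s)(1-\psi'_\pi).
\]
The inner sum is nonnegative, and it is at least $p(a|s)-\sum_\pi w(\pi)\psi'_\pi\ge p(a|s)-\lambda$. By \eqref{eq:trim} it is at least $(1-|A|\lambda)\hat\pi(a|s)$. Since $1-|A|\lambda=(b+R)/C$,
\[
C\sum_\pi w(\pi)\phi_\pi(s)\ge C\min\{\Psi,\lambda\}+g(s,\hat\pi)\ge D(s),
\]
where the last step uses \eqref{eq:ind} and Lemma~\ref{lem:pd}. Averaging over $s_1$ proves the lemma.
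\end{proof}

\begin{lemma}\label{lem:prog}
Let $B>0$, let $\lambda$ be given by \eqref{eq:lambda}, and let $\hat\pi$ be the trimmed vote of $w$. Write $F_\tau(\pi)=\min\{G_\tau(\pi)/B,1\}$. Then
\[
\sum_\pi w(\pi)\,\E_{\tau\sim\hat\pi}\Big[\frac1{1+F_\tau(\pi)}\Big]\le\exp\Big(-\frac{J(\hat\pi)-J(\pi^*)}{B+3\kappa}\Big).
\]
\end{lemma}
\begin{proof}
Abbreviate $F=F_\tau(\pi)$ and $G=G_\tau(\pi)$. Since $1-x\le e^{-x}$, it is enough to show
\begin{equation}\label{eq:prog}
J(\hat\pi)-J(\pi^*)\le(B+3\kappa)\sum_\pi w(\pi)\,\E\Big[\frac F{1+F}\Big].
\end{equation}
Suppose $|A|R\le T\mu$. As $F\ge\tanh(G/B)$,
\[
\frac F{1+F}\ge\frac{\tanh(G/B)}{1+\tanh(G/B)}=\frac{1-e^{-2G/B}}2.
\]
Lemma~\ref{lem:vote} with $b=B/2$ has exactly the level \eqref{eq:lambda}. It gives \eqref{eq:prog}, because $2C=B+2(|A|+1)R\le B+3\kappa$.

Otherwise $\hat\pi$ is the vote itself and $G\le T\mu=\kappa$. Unrolling Lemma~\ref{lem:pd} gives $J(\hat\pi)-J(\pi^*)\le\sum_\pi w(\pi)\E G$. If $G\le B$ then $G=(B+G)F/(1+F)$. If $G>B$ then $G\le\kappa=2\kappa F/(1+F)$. So \eqref{eq:prog} holds here too.
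\end{proof}

The last lemma is the usual potential argument for multiplicative weights, in a high-probability form. We write $\E_i$ for expectation given everything before iteration $i$.

\begin{lemma}\label{lem:mw}
Let $w_1$ be uniform and $w_{i+1}(\pi)\propto w_i(\pi)/U_i(\pi)$, where $U_i(\pi)>0$ is observed in iteration $i$. Suppose the numbers $y_i$ and $f_i(\pi)$ are determined before iteration $i$ and satisfy
\[
\E_i\sum_\pi\frac{w_i(\pi)}{U_i(\pi)}\le e^{-y_i},\qquad \E_iU_i(\pi)\le e^{f_i(\pi)}.
\]
Then, with probability at least $1-\delta$, $\sum_{i=1}^Ny_i\le\min_\pi\sum_{i=1}^Nf_i(\pi)+2d$.
\end{lemma}
\begin{proof}
Let $W=\frac1{|\Pi|}\sum_\pi\prod_iU_i(\pi)^{-1}$, which equals $\prod_i\sum_\pi w_i(\pi)/U_i(\pi)$. By successive conditioning, $We^{\sum_iy_i}$ has mean at most $1$, and so does $\prod_iU_i(\pi)e^{-f_i(\pi)}$ for each $\pi$. Markov's inequality and a union bound show that, with probability at least $1-\delta$,
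\[
\sum_iy_i\le-\log W+\log\frac2\delta
\qquad\text{and}\qquad
\sum_i\log U_i(\pi)\le\sum_if_i(\pi)+d\quad\text{for all }\pi.
\]
Combine these with $-\log W\le\log|\Pi|+\sum_i\log U_i(\pi)$.
\end{proof}

\section*{\tagg Reduction Analysis}

Write $\Delta_i=J(\hat\pi_i)-J(\pi^*)$ and $\overline\Delta=\frac1N\sum_i\Delta_i=J(\pibar)-J(\pi^*)$.

\begin{proof}[Proof of Theorem~\ref{thm:red}]
The parameters satisfy $1-|A|\lambda=1/(1+\gamma)$, $(1+\gamma)\lambda=R/B$ and $u_i\le R\le B$. On the actions with $p_i(a|s)>\lambda$ we have $\tilde g_i=g$, and one of these actions has gap $u_i(s)$. By \eqref{eq:trim},
\[
\tilde g_i(s,p_i)\ge\sum_a(p_i(a|s)-\lambda)_+\,g(s,a)+\lambda u_i(s)\ge\frac1{1+\gamma}\Big[g(s,\hat\pi_i)+\frac{u_i(s)}BR\Big].
\]
Apply both parts of Lemma~\ref{lem:pd} to $\hat\pi_i$:
\begin{align*}
D(s)&\le g(s,\hat\pi_i)+\frac{u_i(s)}BR+\Big(1-\frac{u_i(s)}B\Big)\E D(s')\\
&\le(1+\gamma)\,\tilde g_i(s,p_i)+\Big(1-\frac{u_i(s)}B\Big)\E D(s').
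\end{align*}
Unrolling this recursion gives $\Delta_i\le(1+\gamma)B\ell_i(p_i)$. By \eqref{eq:tele} and $\tilde g_i\le\min\{g,u_i\}$, every $\pi$ satisfies $B\ell_i(\pi)\le\E_{\tau\sim\hat\pi_i}\min\{G_\tau(\pi),B\}$. Therefore
\[
\overline\Delta\le(1+\gamma)B\Big[\inf_{\pi\in\Pi}\frac1N\sum_i\ell_i(\pi)+\ereg\Big]\le(1+\gamma)\big[\Lambda_B(\pibar)+B\ereg\big].\qedhere
\]
\end{proof}

\section*{Finite Sample \tagg}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:mw} with
\[
U_i(\pi)=1+F_{\tau_i}(\pi),\qquad f_i(\pi)=\E_iF_{\tau_i}(\pi),\qquad y_i=\frac{\Delta_i}{B+3\kappa}.
\]
Its first condition is Lemma~\ref{lem:prog}, and its second follows from $1+x\le e^x$. Since $\min_\pi\sum_if_i(\pi)=N\Lambda_B(\pibar)/B$, we get
\[
\overline\Delta\le\Big(1+\frac{3\kappa}B\Big)\Big[\Lambda_B(\pibar)+\frac{2Bd}N\Big].
\]
With $B=3\kappa/\gamma$ this is the first claim. For the second, use $\overline\Delta\le R$:
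\[
\overline\Delta=\frac{\overline\Delta}{1+\gamma}+\frac{\gamma\overline\Delta}{1+\gamma}\le\Lambda_B(\pibar)+\frac{6\kappa d}{\gamma N}+\gamma R.
\]
For the stated $\gamma$, the last two terms sum to $2\sqrt{6\kappa Rd/N}\le5\sqrt{\kappa Rd/N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roll}]
Let $o_i=\E_{\tau\sim\hat\pi_i}\sum_t\min_aQ^*(s_t,a)$, and put
\[
U_i(\pi)=\prod_{j=1}^m\Big(1+\frac{X_{ij}(\pi)}{Bm}\Big),\qquad f_i(\pi)=\frac{o_i+\E_{\tau\sim\hat\pi_i}G_\tau(\pi)}B.
\]
Given the past, the $m$ examples are independent, $X_{ij}(\pi)\ge0$, and $\E_iX_{ij}(\pi)=Bf_i(\pi)$. Hence $\E_iU_i(\pi)\le e^{f_i(\pi)}$.

Given its state and action, $\hat Q_{ij}$ has second moment at most $RQ_{\max}$. The mean of $\pi(a|s)^2$ over a uniform action is at most $1/|A|$. So $\E_iX_{ij}(\pi)^2\le v$. Using $1/(1+x)\le1-x+x^2$ for $x\ge0$,
\[
\E_i\frac1{U_i(\pi)}\le\exp\Big(-f_i(\pi)+\frac v{B^2m}\Big)\le\exp\Big(-\frac{o_i}B+\frac v{B^2m}\Big)\,\E_{\tau\sim\hat\pi_i}\Big[\frac1{1+F_\tau(\pi)}\Big].
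\]
The second step uses Jensen's inequality and $e^{-G/B}\le1/(1+F)$. By Lemma~\ref{lem:prog}, we can apply Lemma~\ref{lem:mw} with
\[
y_i=\frac{o_i}B-\frac v{B^2m}+\frac{\Delta_i}{B+3\kappa}.
\]
The terms $o_i$ cancel, leaving
\[
\overline\Delta\le\Big(1+\frac{3\kappa}B\Big)\Big[T\ecl+\frac{2Bd}N+\frac v{Bm}\Big].
\]
For the stated $B$, the first factor is at most $1+\gamma$. The last two terms sum to at most $6\kappa d/(\gamma N)+2\sqrt{2vd/(Nm)}$, and $2\sqrt2<3$.
\end{proof}

\section*{Lower Bound Analysis}

We need two information-theoretic lemmas. The first says that a short message is nearly independent of most coordinates of a long random vector.

\begin{lemma}\label{lem:info}
Let $X_1,\dots,X_M$ be independent discrete random variables, and let $Y$ take at most $e^L$ values. Let $\xi_\theta$ be the total variation distance between the law of $(X_\theta,Y)$ and the product of its marginals. Then $\frac1M\sum_\theta\xi_\theta\le\sqrt{L/(2M)}$.
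\end{lemma}
\begin{proof}
Independence gives $\sum_\theta I(X_\theta;Y)\le I(X_{1:M};Y)\le L$. Now apply the inequalities of Pinsker and Jensen.
\end{proof}

The second is a stopped form of Fano's inequality. An algorithm runs $n$ trajectories in one of the models $0,1,\dots,M$, and $P_\theta$ is the law of the run in model $\theta$. A history $H$ consists of the algorithm's random seed and its observations from completed trajectories. Let $k_\theta(H)$ be the divergence $\KL(P_\theta(\cdot|H)\,\|\,P_0(\cdot|H))$ between the laws of the observations from the next trajectory.

\begin{lemma}\label{lem:fano}
Let $M\ge2^{40}$ and $0<nk\le\frac1{80}\log M$. Suppose that for every $H$ there are numbers $e_\theta(H)\ge0$ with
\[
k_\theta(H)\le k\,(1+e_\theta(H)),\qquad\frac1M\sum_{\theta=1}^Me_\theta(H)\le M^{-1/4}.
\]
If $S\subseteq[M]$ is determined by the final history and $|S|\le M^{3/4}$, then $\frac1M\sum_{\theta=1}^MP_\theta(\theta\in S)\le\frac14$.
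\end{lemma}
\begin{proof}
Let $H_i$ be the history before trajectory $i$. Let $E_\theta$ be the event that $\theta\in S$ or $\sum_ik_\theta(H_i)>2nk$. The latter forces $\sum_ie_\theta(H_i)>n$, which on any run holds for at most $M^{3/4}$ indices $\theta$. So $\bar q=\frac1M\sum_\theta P_0(E_\theta)\le2M^{-1/4}$.

Let $P'_\theta$ draw trajectory $i$ from model $\theta$ if $\sum_{j\le i}k_\theta(H_j)\le2nk$, and from model $0$ otherwise. The chain rule gives $\KL(P'_\theta\|P_0)\le2nk$. The laws $P'_\theta$ and $P_\theta$ agree outside $E_\theta$, so $P'_\theta(E_\theta)=P_\theta(E_\theta)$. Let $\bar p$ be the average of these probabilities. By data processing and convexity, the divergence between Bernoulli laws with means $\bar p$ and $\bar q$ is at most $2nk$. Hence
\[
\bar p\log(1/\bar q)\le2nk+\log2\le\tfrac1{20}\log M.
\]
As $\log(1/\bar q)\ge\frac14\log M-\log2\ge\frac9{40}\log M$, we get $\bar p\le2/9$.
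\end{proof}

\paragraph{Concealing part of the state.} Each construction below is a finite MDP indexed by $\theta\in[M]$, with states $(y,z)$. The part $y$ is public and determines the costs and the actions of the policies in $\Pi$. The part $z\in\mathcal Z$ is hidden. We analyze a game in which the learner sees $y$ and its feedback during training, and the returned policy sees only the public parts and its own actions. In this game we bound from below the mean, over uniform $\theta$, of a bounded function of $\theta$ and one test trajectory.

Such a bound transfers to fully observed MDPs with an arbitrarily small loss. Fix a large integer $Z$ and a bijection $\sigma:\mathcal Z\times[Z]\to[\,|\mathcal Z|Z\,]$. At each step draw a fresh uniform $j\in[Z]$ and present the state $(y,\sigma(z,j))$. For each $\sigma$ this is a fully observed MDP, whose expert actions and cost-to-go are those of $(y,z)$.

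Now take $\sigma$ uniformly at random. The $n$ training trajectories and the test trajectory use $n'=(n+1)T$ draws of $j$. Making these draws without replacement changes the joint law by at most $n'^2/Z$ in total variation. After this change no pair $(z,j)$ repeats. Each new label $\sigma(z,j)$ is then uniform over the unused labels, whatever the past and the current $(y,z)$. A learner in the game can generate such labels itself, so it can simulate any algorithm for the fully observed MDPs, including the returned policy. We take $Z$ large, independently of the algorithm, and then fix a pair $(\theta,\sigma)$ on which the algorithm does no better than on average. Both proofs leave slack in their constants to absorb the loss.

\paragraph{Common structure.} Let $h=\lfloor T/2\rfloor\ge T/3$. Actions matter only during the first $h$ steps, which may produce a publicly visible \emph{crash}. Actions have no effect after a crash. A crashed trajectory pays $R/(2(T-h))\le1$ at each of the last $T-h$ steps, for a total of $R/2$. All other costs are zero.

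\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
Let $K=|A|$, identify $A$ with $[K]$, and set
\[
\rho=\min\Big\{\frac\mu R,\frac Kh\Big\},\qquad\zeta=\min\{1,16\gamma\},\qquad\alpha=\frac{K\log M}{320N\zeta^2}.
\]
Then $\rho\le1$, $\rho h\le K$ and $\rho hR\ge\kappa/3$. Also $\alpha\le1$, because $\zeta\ge\gamma$.

\emph{The model.} With probability $1-\alpha$, a trajectory starts in a publicly inactive state and nothing happens. Otherwise it is active and has a public context $x$, uniform in $[K]^M$ and fixed throughout. Policy $\pi_j$ plays $x(j)$. In model $\theta$, define a distribution on $\{0,1,\dots,K\}$ by
\[
\nu(a)=\frac{1-\zeta\one\{a=x(\theta)\}}{2K}\quad(a\in[K]),\qquad\nu(0)=\frac12+\frac\zeta{2K}.
\]
Model $0$ uses the same formulas with $\zeta$ replaced by $0$. The hidden state is a hazard $z$, initially drawn from $\nu$, where $z=0$ means no hazard. At each step $t\le h$ before a crash, an action $a$ has the following effect.
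\begin{itemize}
\item If $a=z$, a crash occurs with probability $\rho$. Otherwise $z$ stays the same.
\item If $a\ne z$, the hazard moves to $a$ with probability $\rho\nu(a)$. Otherwise $z$ stays the same.
\end{itemize}
The expert plays the smallest action other than $z$, so $J(\pi^*)=0$. At these states $Q^*(s,a)=g(s,a)=\frac{\rho R}2\one\{a=z\}\le\mu$, and all other gaps are zero. We show $z$ to the learner during training, which determines all its feedback. If $\zeta=1$, then $z$ never equals $x(\theta)$, so $\pi_\theta$ has zero gap at every reachable state.

\emph{Information in one trajectory.} Fix $H$ and condition on an active trajectory. Put $r=\rho/(2K)$, so that $r\le1/4$ and $rh\le1/2$. Set $a_t=0$ after a crash. We bound each term in the chain rule for $\KL$ by the corresponding $\chi^2$ divergence. The initial hazard contributes at most $\zeta^2/(2K)+\zeta^2/(2K^2)\le\zeta^2/K$. Step $t$ contributes only if $a_t=x(\theta)$, and then at most $r\zeta^2/(1-r)\le\rho\zeta^2/K$.

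The likelihood ratio of model $\theta$ to model $0$ over the trajectory is at most $\frac32(1-r)^{-h}\le3$. Apply Lemma~\ref{lem:info} in model $0$, with $X_\theta=x(\theta)$ and $Y=a_t$. It gives
\[
P_\theta(a_t=x(\theta))\le3P_0(a_t=x(\theta))\le3\Big(\frac1K+\xi_{t,\theta}\Big),\qquad\frac1M\sum_\theta\xi_{t,\theta}\le\sqrt{\frac{\log(K+1)}{2M}}.
\]
Inactive trajectories contribute nothing. Therefore
\[
k_\theta(H)\le\frac{\alpha\zeta^2}K\Big(1+\frac{3\rho h}K+3\rho\sum_{t\le h}\xi_{t,\theta}\Big)\le\frac{4\alpha\zeta^2}K\Big(1+\sum_{t\le h}\xi_{t,\theta}\Big).
\]
Since $M^{1/4}\ge(TK)^5$, the average of $\sum_t\xi_{t,\theta}$ over $\theta$ is at most $M^{-1/4}$. So Lemma~\ref{lem:fano} applies with $n=N$ and $k=4\alpha\zeta^2/K=\log M/(80N)$.

\emph{Cost of the returned policy.} Given its seed and $x$, the returned policy plays a fixed sequence $a_1,\dots,a_h$ for as long as no crash occurs. The law of $(x,a_{1:h})$ is determined by that policy and does not involve $\theta$.

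We claim that, given $(x,a_{1:h})$ and no crash before step $t$, the hazard at step $t$ has law $\nu$. This holds for $t=1$. Suppose it holds at $t$, and write $a=a_t$. The probability of surviving step $t$ with next hazard $c\ne a$ is $\nu(c)(1-\rho\nu(a))$. For $c=a$ it is
\[
\nu(a)(1-\rho)+(1-\nu(a))\rho\nu(a)=\nu(a)(1-\rho\nu(a)).
\]
These are proportional to $\nu$, which proves the claim.

The probability of no crash before step $t$ is thus $q_t=\prod_{j<t}(1-\rho\nu(a_j))\in[\frac12,1]$, and
\[
J(\hat\pi)=\frac{\alpha\rho R}2\,\E\sum_{t\le h}q_t\,\nu(a_t),\qquad
\E_{\tau\sim\hat\pi}G_\tau(\pi_\theta)=\frac{\alpha\rho R}2\,\E\sum_{t\le h}q_t\,\nu(x(\theta)).
\]
We have $2K[\nu(a_t)-(1+\gamma)\nu(x(\theta))]=\zeta\one\{a_t\ne x(\theta)\}-\gamma(1-\zeta)$ and $\gamma(1-\zeta)\le\zeta/16$. Writing $f_\theta=\frac1h\sum_{t\le h}\Pr(a_t=x(\theta))$, we obtain
\begin{equation}\label{eq:lb1}
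J(\hat\pi)-J(\pi^*)-(1+\gamma)\E_{\tau\sim\hat\pi}G_\tau(\pi_\theta)\ge\frac{\alpha\rho hR\zeta}{4K}\Big[\frac{1-f_\theta}2-\frac1{16}\Big].
\end{equation}

\emph{Conclusion.} Let $S=\{\theta:f_\theta>2/3\}$. By Lemma~\ref{lem:info}, the average of $(f_\theta-1/K)_+$ over $\theta$ is at most $\sqrt{\log(K+1)/(2M)}$. As $1/K\le1/2$, it follows that $|S|\le6\sqrt{M\log(K+1)/2}\le M^{3/4}$. Lemma~\ref{lem:fano} now gives $\E[1-f_\theta]\ge\frac34\cdot\frac13=\frac14$, where the mean is over uniform $\theta$ and the training run. The right side of \eqref{eq:lb1} therefore has mean at least
\[
\frac{\alpha\rho hR\zeta}{64K}=\frac{\rho hR\log M}{20480\,N\zeta}\ge\frac{\kappa\log M}{983040\,\gamma N}.
\]
Pass to a fully observed MDP as described above, and use $\Lambda(\hat\pi)\le\E_{\tau\sim\hat\pi}G_\tau(\pi_\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Let $K=|A|-2\ge|A|/2$. There are $K$ ordinary actions, identified with $[K]$, and two exits. Set
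\[
\eta=\min\Big\{\frac1{4h},\sqrt{\frac{K\log M}{2560\,n}}\Big\}.
\]

\emph{The model.} Each step $t\le h$ has a fresh public context $x_t$, uniform in $[K]^M$, and policy $\pi_j$ plays $x_t(j)$. The hidden state consists of a fresh uniform bit $b_t$, which names the safe exit, and the time $u$ of the last mistake, initially $0$. In model $\theta$, an ordinary action other than $x_t(\theta)$ is a mistake and sets $u=t$. In model $0$, every ordinary action is a mistake.

Decisions end at the first exit, or after step $h$. If the unsafe exit was taken, a crash is certain. Otherwise a crash occurs with probability $\frac14+\eta u\in[\frac14,\frac12]$.

The expert takes the safe exit at once. It is optimal, since $u$ never decreases, and $J(\pi^*)=R/8$. The action $x_t(\theta)$ has the same cost-to-go as the safe exit, so $\pi_\theta$ has zero gap everywhere. We show $b_t$ to the learner during training, which determines the expert's action.

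\emph{Information in one trajectory.} Fix $H$ and draw all contexts and bits in advance. The contexts, bits and decisions have the same joint law in every model, so only the crash indicator carries information. Let $Y$ be the string of ordinary actions taken. It has at most $K^{h+1}\le K^T$ possible values. Let $r_\theta\le h$ be the length of the longest suffix of $Y$ on which $a_t=x_t(\theta)$.

After an unsafe exit the models agree. Otherwise the crash probabilities in models $\theta$ and $0$ differ by $\eta r_\theta$, and both lie in $[\frac14,\frac12]$. The $\chi^2$ bound gives $k_\theta(H)\le\frac{16}3\eta^2\,\E r_\theta^2$.

If $X_\theta=(x_t(\theta))_{t\le h}$ were independent of $Y$, then $\Pr(r_\theta\ge j)$ would be at most $K^{-j}$. The second moment of $r_\theta$ would be at most $\sum_{j\ge1}(2j-1)K^{-j}=\frac{K+1}{(K-1)^2}\le\frac6K$. Lemma~\ref{lem:info} therefore gives $\E r_\theta^2\le6/K+h^2\xi_\theta$, so
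\[
k_\theta(H)\le\frac{32\eta^2}K\big(1+Kh^2\xi_\theta\big),\qquad
\frac1M\sum_\theta Kh^2\xi_\theta\le KT^2\sqrt{\frac{T\log K}{2M}}\le M^{-1/4}.
\]
By the choice of $\eta$, Lemma~\ref{lem:fano} applies with $k=32\eta^2/K$.

\emph{Cost of the returned policy.} This policy does not see $b_t$. If it exits, it crashes with probability at least $\frac12+\frac12\cdot\frac14\ge\frac14+\eta h$. If it makes a mistake at step $h$, it crashes with probability $\frac14+\eta h$. In the remaining case it crashes with probability at least $\frac14$. Set $a_h=0$ if it exits, and let $f_\theta=\Pr(a_h=x_h(\theta))$. Then
\[
J(\hat\pi)-J(\pi^*)\ge\frac{R\eta h}2\,(1-f_\theta).
\]
The law of $(x_h,a_h)$ is determined by the returned policy and does not involve $\theta$. As in the previous proof, Lemmas~\ref{lem:info} and~\ref{lem:fano} applied to $S=\{\theta:f_\theta>2/3\}$ give $\E[1-f_\theta]\ge\frac14$. The mean excess cost is thus at least
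\[
\frac{R\eta h}8\ge\frac R{1720}\min\Big\{1,\;T\sqrt{\frac{|A|\log M}n}\Big\}.
\]
Passing to a fully observed MDP completes the proof.
\end{proof}

\end{document}
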